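# Finding a Probabilistic Prediction Function by Comparison with the Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider how to recover a probabilistic rule from a sequence it has generated. DeSantis, Markowsky and Wegman gave two results about a countable collection of such rules. The first says that a consensus of the rules predicts almost as well as each of them. The second says that, under distinguishability hypotheses, the generating rule can be found with probability one.

We give a short proof of the second result by deriving it from the first. Each rule is charged its index plus its accumulated disagreement with the consensus, and the cheapest rule is announced. The proof consists of one telescoping sum and the triangle inequality. It uses no martingale theorem, maximal inequality or stopping time, and it shows that the enumerability hypothesis of the original theorem can be dropped.

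## 1 Introduction

Suppose that a sequence is produced by one of the rules in a list, and we wish to know which. For deterministic rules there is the method of Gold [Go] and of Blum and Blum [BlBl]: announce the first rule not yet contradicted. Its correctness is evident because evidence against a rule is never withdrawn.

DeSantis, Markowsky and Wegman [DMW] posed the question for probabilistic rules. They separated two aims of learning, predicting the sequence and finding its generator. Our subject is their main theorem on the second aim, [DMW, Theorem 11], together with its versions for independent symbols, Theorems 7–9 there.

The natural way to judge a probabilistic rule is by the probability it gave to the data. But this evidence fluctuates. The true rule can have a run of bad luck, and any of infinitely many false rules can have a run of good luck. A proof along these lines must control the fluctuations at all times.

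We judge a rule instead by how far its predictions have been from those of the consensus. This evidence only accumulates. It stays bounded for the true rule, because the consensus predicts well. By the triangle inequality, any other rule for which it stays bounded is close to the true one. Gold's argument then applies as in the deterministic case.

Section 2 describes the model and the result. Section 3 compares the proof with earlier ones, and Section 4 mentions an application. Section 5 contains the proofs. The main argument is Theorems 1 and 3, and Section 5.2.1 translates it into the terms of [DMW].

## 2 The model

Let $\mathcal Y$ be a countable alphabet. For a sequence $s=s(0)s(1)\ldots$, let $s_n$ be its prefix of length $n$. A *prediction function* $f$ gives, for each finite string $x$, a probability distribution $f(x,\cdot)$ on the next symbol. It is *oblivious* if this distribution depends only on the length $|x|$. We write
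$$P_f(s_n)=\prod_{t<n}f(s_t,s(t)),$$
and use $P_f$ also for the resulting measure on infinite sequences.

The learner is given a collection $F=\{f_1,f_2,\ldots\}$, and we abbreviate $P_{f_j}$ to $P_j$. As in [DMW], the values $f_j(x,y)$ are available by computation or from an oracle. To find the generator we only approximate these values and test them for zero. The sequence is generated by an unknown $f_i$, and after each symbol the learner guesses an index.

Our result, Theorem 3, assumes nothing more. With probability one the guesses settle on a single function, whose squared Hellinger distances from $f_i$ along the sequence have a finite sum. Such a function is not distinguishable from $f_i$ on that sequence in any of the senses of [DMW]. In particular, if all the other functions are distinguishable from $f_i$, the learner finds $f_i$ itself.

## 3 Comparison with earlier work

The extended abstract [DMW] states Theorems 7–9 and 11 without proof. We know of no published proof of Theorem 11 in that form, so we compare with the two proofs that can be assembled from the literature.

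The first chooses the function of largest weighted likelihood. Each distinguishable rival is eliminated by the singularity criterion of Kakutani [Ka] and of Kabanov, Liptser and Shiryaev [KaLiSh]. A separate argument handles the infinite tail of the list. Barron and Cover [BaCo] give one for i.i.d. data, and Hutter [Hu, Section 5] gives one in general, using martingale convergence. The choice may still oscillate forever [Hu, Section 2], so a further step is needed to settle on one index.

The second, due to Vitányi and Chater [ViCh] and to Barmpalias and Stephan [BaSt], trades the index of a function against its randomness deficiency. With a mixture in place of Kolmogorov complexity, it gives the shortest earlier route we know. It has three steps.

1. The deficiency of the generator is bounded. This is Ville's maximal inequality [Vi].
2. A function of bounded deficiency is close to the generator. This is Vovk's criterion [Vo]. It is proved with an auxiliary geometric-mean measure, followed by a second maximal inequality or by a stopping argument as in [LaHuSu].
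3. Gold's enumeration converges.

We keep step 3 and do without step 1. From step 2 we need only the easiest special case, in which one measure dominates a multiple of the other on *every* string. There is then nothing to stop, and a telescoping sum suffices.

That special case, our Theorem 1, is Solomonoff's convergence theorem [So] in Hellinger form. Hutter and Muchnik [HuMu, Lemma 4] give sharper bounds. Our proof of it is an additive version of Vovk's computation, and Walker [Wa] uses similar square-root increments. Measuring candidates against a good predictor is also a known device, in density estimation [YaBa] and in building confidence sets [AbPaSz], [FKQR]. What we believe to be new is the use of this distance as the score in Gold's enumeration, and the resulting proofs of Theorems 3 and 4.

## 4 An application

To identify a Markov model, [DMW, Corollary 5] examines the strongly connected parts of a product automaton in order to verify the hypotheses of Theorem 11. Our theorem leaves nothing to verify. Corollary 3 gives the same conclusion whenever each rule uses only finitely many next-symbol distributions. This includes, for instance, real-time stochastic deterministic pushdown automata with rational probabilities. We make no claim of efficiency.

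## 5 Formal treatment

**Definition 1** *Let $u_f(x)$ be the unit vector $(\sqrt{f(x,y)})_{y\in\mathcal Y}$ if $P_f(x)>0$, and the zero vector otherwise. Put*
$$d_x(f,g)=\|u_f(x)-u_g(x)\|_2^2 .$$
*The functions $f$ and $g$ are* close *on $s$ if $\sum_t d_{s_t}(f,g)<\infty$, and* far *on $s$ otherwise.*

By the triangle inequality in $\ell^2$, closeness on $s$ is an equivalence relation.

### 5.1 Learning in order to predict

Fix a computable, everywhere positive prediction function $f_0$, whose only role is to prevent division by zero. The *consensus* $G$ is defined by
$$P_G(x)=\sum_{j\ge0}2^{-j-1}P_j(x),\qquad G(x,y)=\frac{P_G(xy)}{P_G(x)}.$$
Keeping one term of the sum gives the prediction bound of [DMW, Theorem 1]:
$$P_G(x)\ge 2^{-j-1}P_j(x).\tag{1}$$

**Theorem 1** (after Solomonoff) *If $s$ is generated by $f_j$, then with probability one $f_j$ and $G$ are close on $s$.*

**Proof.** Let $b(x)=\sqrt{P_j(x)P_G(x)}$. Unit vectors satisfy $\|u-v\|^2=2-2\langle u,v\rangle$, so
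$$b(x)\,d_x(f_j,G)=2b(x)-2\sum_y b(xy).$$
(If $P_j(x)=0$, both sides vanish.) Summed over $|x|<n$, the right side telescopes to $2-2\sum_{|x|=n}b(x)\le2$. By (1), $P_j(x)\le2^{(j+1)/2}b(x)$. Hence
$$\mathbf E\sum_t d_{s_t}(f_j,G)=\sum_xP_j(x)\,d_x(f_j,G)\le 2\cdot2^{(j+1)/2}.$$
A nonnegative random variable with finite mean is finite with probability one. □

For completeness we record the finitely computed consensus of [DMW, Theorem 3]. The idea of the proof, admitting each function late, is theirs. The result is not used below.

**Theorem 2** *If $2\le|\mathcal Y|=a<\infty$, there is a prediction function $G'$, each value of which is computed from finitely many values of the $f_j$, such that for all $j\geq 1$ and all $x$,*
$$-\ln P_{G'}(x)\le-\ln P_j(x)+3\ln j+\ln2 .$$

**Proof.** Let $P_j^*$ be the measure that draws the first $\lfloor\log_aj\rfloor$ symbols uniformly and then follows $f_j$. Then $P_j^*\ge P_j/j$, so
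$$P_{G'}=\sum_{j\ge1}\frac{P_j^*}{j(j+1)}$$
is at least $P_j/(2j^3)$ for every $j$. On a string of length $n$, the terms with $j\ge a^n$ add up to exactly $a^{-2n}$, and only finitely many terms remain. □

### 5.2 Learning in order to find the generator

Let $r_j(x)$ be a nonnegative rational within $2^{-|x|}$ of $d_x(f_j,G)$. Such a number can be computed. The series for $P_G$ has a geometric tail and a positive sum, and the sum over $\mathcal Y$ can be cut off once nearly all the mass of both distributions has been seen.

**Definition 2** *For $j\geq1$, the* score *of $f_j$ is*
$$V(j,s_n)=j+\Big\lfloor\sum_{t<n}r_j(s_t)\Big\rfloor .$$
*After reading $s_n$, the learner guesses the least index of minimum score.*

The search is finite, since only $j\le V(1,s_n)$ can attain the minimum.

**Theorem 3** *Let $F$ be any countable collection of prediction functions, and let $s$ be generated by $f_i\in F$. With probability one:*

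1. *$V(i,s_n)$ is bounded, while $\min\{V(j,s_n): f_j\text{ is far from }f_i\text{ on }s\}\to\infty$;*
2. *the guesses converge to a single index $j$, and $f_j$ is close to $f_i$ on $s$.*

(The minimum of the empty set is $\infty$.)

**Proof.** By Theorem 1 we may fix an $s$ on which $f_i$ is close to $G$. Then the score of $f_i$ is bounded. A function far from $f_i$ is far from $G$, so its score is unbounded.

Each score is a nondecreasing sequence of integers, so it either becomes constant or tends to infinity. Given $c$, only the finitely many indices $j\le c$ can ever have score at most $c$. Hence from some time on, every score that is at most $c$ has reached its final value, and so belongs to a function close to $f_i$. As $c$ is arbitrary, this proves part 1. Taking for $c$ the final score of $f_i$ proves part 2. □

#### 5.2.1 Distinguishable collections

It remains to match closeness with the definitions of [DMW], which we recall.

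**Definition 3** *Two oblivious functions $f,g$ are* weakly distinguishable *if $\ln(P_f(z_n)/P_g(z_n))$ tends in probability to $+\infty$ when $z$ is generated by $f$, and to $-\infty$ when $z$ is generated by $g$.*

*Two arbitrary functions $f,g$ are* weakly $s$-distinguishable *if the oblivious functions $f^s(x,y)=f(s_{|x|},y)$ and $g^s(x,y)=g(s_{|x|},y)$ are weakly distinguishable. For a finite string $\sigma$, they are* weakly $\sigma$-distinguishable *if this holds for all $s$ extending $\sigma$, outside a set that is null for both $P_f$ and $P_g$.*

The second half of the next lemma is the elementary part of Kakutani's computation [Ka].

**Lemma 1** *Let $f$ and $g$ be close on $s$, with $P_f(s_n)>0$ for all $n$. Then $\sum_{t,y}(f(s_t,y)-g(s_t,y))^2<\infty$, and $f,g$ are not weakly $s$-distinguishable.*

**Proof.** All $P_g(s_n)$ are positive too, since otherwise $d_{s_t}(f,g)=1$ for all large $t$. The first claim follows from $(p-q)^2\le4(\sqrt p-\sqrt q)^2$ for $p,q\in[0,1]$.

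For the second, let
$$\rho_t=\sum_y\sqrt{f(s_t,y)g(s_t,y)}=1-\tfrac12d_{s_t}(f,g).$$
The term $y=s(t)$ shows that $\rho_t>0$. Since $\sum_t(1-\rho_t)<\infty$, we have $\prod_t\rho_t>0$. For any $A\subseteq\mathcal Y^n$, the Cauchy–Schwarz inequality on $A$ and on its complement gives
$$\prod_{t<n}\rho_t=\sum_{|x|=n}\sqrt{P_{f^s}(x)P_{g^s}(x)}\le\sqrt{P_{g^s}(A)}+\sqrt{P_{f^s}(\mathcal Y^n\setminus A)}.$$
Weak $s$-distinguishability would make the right side tend to zero for $A=\{x:P_{f^s}(x)>P_{g^s}(x)\}$. □

Definition 13 of [DMW] allows a difference of two scores in place of the log-likelihood ratio. The lemma covers that version too, with $A$ the set on which $f$ has the smaller score.

**Corollary 1** ([DMW, Theorem 11]) *Let $s$ be generated by $f\in F$. With probability one the learner converges to a function that is not weakly $s_k$-distinguishable from $f$ for any $k$.*

*Suppose also that, with probability one, each $g\in F$ either is weakly $s_k$-distinguishable from $f$ for some $k$, or satisfies $g(s_t,\cdot)=f(s_t,\cdot)$ for all large $t$. Then with probability one the limit makes exactly the predictions of $f$ along $s$ after a finite prefix.*

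**Proof.** There are only countably many pairs $(g,\sigma)$. So outside one $P_f$-null set, every $g$ that is weakly $s_k$-distinguishable from $f$ for some $k$ is weakly $s$-distinguishable from $f$, and all $P_f(s_n)$ are positive. By Theorem 3 and Lemma 1, the limit is not such a $g$. Under the additional supposition it is therefore of the other kind. □

The original theorem also assumes that the functions weakly $s_k$-distinguishable from $f$ can be recursively enumerated. We have not needed this.

For oblivious functions, [DMW] calls a collection *strongly distinguishable* if there is a score $V$, whose minimum over the indices can be computed, such that for every $i$,
$$\min_{j\ne i}V(j,s_n)-V(i,s_n)\to\infty\quad\text{with }P_i\text{-probability one.}\tag{2}$$
This implies their weak notion, which asks only for divergence in probability, uniformly in $j$.

**Corollary 2** ([DMW, Theorem 8]) *Let $F$ consist of oblivious functions with $\sum_{t,y}(f_i(s_t,y)-f_j(s_t,y))^2=\infty$ for all $i\ne j$. Then $F$ is strongly distinguishable.*

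**Proof.** By Lemma 1, with $P_i$-probability one every $f_j$ with $j\neq i$ is far from $f_i$. Part 1 of Theorem 3 gives (2). □

The original statement assumes a rate of divergence for the strong conclusion. No rate is needed.

Theorems 7 and 9 of [DMW] concern one particular score, $-\ln(w_jP_j(s_n))$, where the $w_j$ are initial weights. Since they are statements about likelihoods, we use here, and only here, a first-passage argument in the manner of Ville. It treats the whole list at once.

**Theorem 4** *Let $w_j>0$ with $\sum_jw_j<\infty$, and let $s$ be generated by $f_i\in F$. With probability one,*
$$\sup\Big\{\frac{w_jP_j(s_n)}{P_i(s_n)}: f_j\text{ is far from }f_i\text{ on }s\Big\}\to0 .$$

(The supremum of the empty set is $0$.)

**Proof.** Fix $\epsilon>0$ and an integer $c$. Let $A_j$ consist of the strings $x$ that satisfy
$$V(j,x)>c\quad\text{and}\quad w_jP_j(x)\ge\epsilon P_i(x)$$
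and have no proper prefix satisfying both conditions. A sequence has at most one prefix in $A_j$. So the probability that $s$ has a prefix in some $A_j$ is at most
$$\sum_j\sum_{x\in A_j}P_i(x)\le\frac1\epsilon\sum_jw_j\sum_{x\in A_j}P_j(x)\le\frac1\epsilon\sum_jw_j\,P_j\Big(\sup_nV(j,s_n)>c\Big).$$
As $c\to\infty$, each probability on the right tends to zero by Theorem 1. So does the sum, because $\sum_j w_j<\infty$.

Thus with probability one there is a $c$ such that, for all $j$ and $n$, $V(j,s_n)>c$ implies $w_jP_j(s_n)<\epsilon P_i(s_n)$. By part 1 of Theorem 3, from some time on all functions far from $f_i$ have score above $c$. Now let $\epsilon$ run through $1,\frac12,\frac13,\ldots$ □

Under the hypothesis of Corollary 2, Theorem 4 says that (2) holds for the score $-\ln(w_jP_j(s_n))$. This is [DMW, Theorem 9]. For a collection of two functions, it says that the log-likelihood ratio in favor of the generator tends to infinity with probability one, which gives both parts of [DMW, Theorem 7].

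We end with the application of Section 4.

**Corollary 3** *Suppose that each $f_j\in F$ uses only finitely many distributions $f_j(x,\cdot)$, as a Markov model does. With probability one the learner converges to a function whose predictions along $s$ equal those of the generator after a finite prefix.*

**Proof.** Let $f_i$ be the generator and $f_j$ the limit. The numbers $d_{s_t}(f_i,f_j)$ take finitely many values and have a finite sum, so they are eventually zero. With probability one every $u_{f_i}(s_t)$ is a unit vector, so the predictions are then equal. □
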